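# Efficient two-stage change-point estimators and their limit law in the critical window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on an equispaced design with i.i.d. errors. The regression function is Hölder continuous of order $\beta\le1$, apart from one interior jump whose size $\Delta_n$ tends to zero no faster than $(\log n/n)^{\beta/(2\beta+1)}$. We construct two-stage estimators of the jump location $\tau$ that require no moments and no knowledge of the smoothness, the jump size or the error law. Suppose the errors have finite Fisher information $I$ and the jump exceeds an explicit critical size $d_n$ by a fixed factor. Then $nI\Delta_n^2(\hat\tau-\tau)$ converges to the maximizer of a two-sided Brownian motion with triangular drift, so that $1/I$ replaces the variance in the theorem of Müller and Song (1997). If $I=\infty$, the error is $o_p(n^{-1}\Delta_n^{-2})$. For finite $I$, under a mild condition on the score function, we also treat the critical window $|\Delta_n|/d_n=1+O((\log n)^{-1/2})$. We find the exact limit of the minimax probability of an error at most $x/(nI\Delta_n^2)$, and we attain it adaptively.

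*Keywords:* Adaptation; Brownian motion; Discontinuity; Fisher information; Invariance principle; Minimax risk; Nonparametric regression

## 1. Introduction

A small jump in a smooth curve poses two problems. It must be distinguished from steep parts of the curve, and it must then be located precisely. Estimators based on differences of one-sided smoothers were studied by Müller (1992) and Loader (1996). Two-stage procedures, which treat the two problems in turn, were developed by Müller and Song (1997) and Gijbels et al. (1999).

The model is
$$y_i=g(i/n)+\varepsilon_i,\quad 1\le i\le n,\qquad g=h+\Delta_n1_{[\tau,1]},\tag{1.1}$$
with i.i.d. errors and continuous $h$. Let $W$ be a two-sided Brownian motion and put
$$Z(t)=W(t)-|t|/2,\qquad \xi=\arg\max_t Z(t).$$
The maximizer is almost surely unique (Bhattacharya and Brockwell, 1976). For Lipschitz $h$, error variance $\sigma^2$ and $\Delta_n\to0$, Müller and Song proved an invariance principle and deduced that $n\Delta_n^2(\hat\tau-\tau)\to\sigma^2\xi$ in law. Their theorem presupposes a pilot estimator. The one they supply needs more than four moments and a bandwidth matched to $\Delta_n$. Their conditions (K4) and (K5) force $n|\Delta_n|^3/\log^2n\to\infty$.

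Later work has widened the model. Chen et al. (2022) obtain limit laws for two-step estimators in high-dimensional time series. Wu and Zhou (2019) allow many jumps and nonstationary errors; up to logarithmic factors, they reach jumps of order $n^{-1/3}$ and the parametric localization rate. Bibinger et al. (2017) find the minimax rate for detecting a jump in a Hölder continuous volatility. Sharper optimality results are available when there is no trend. See Ibragimov and Has'minskii (1981) for Bayes estimators, Ritov (1990) for efficiency with unknown distributions, and Verzelen et al. (2023) for detection constants.

We stay within model (1.1), with $\Delta_n\to0$, and determine the best possible performance in the presence of an unknown trend. For Lipschitz $h$ with constant $L$, and errors with finite Fisher information $I$, the critical jump size is
$$d_n=\{16L\log n/(nI)\}^{1/3}.$$
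If $\liminf|\Delta_n|/d_n>1$, our estimator has limit $\xi/I$ in place of $\sigma^2\xi$ (Theorem 2.1). This is a strict improvement unless the errors are normal. For Laplace errors it halves the estimation error.

Our main results describe the transition at $d_n$, under the regularity condition (A4) below. If $|\Delta_n|=d_n\{1+z(\tfrac32\log n)^{-1/2}\}$, the invariance principle holds conditionally on an event whose probability tends to $\Phi(z)$, where $\Phi$ is the standard normal distribution function (Theorem 2.2). No estimator can guarantee to find the jump with larger probability. The minimax probability of any given accuracy on the scale $(nI\Delta_n^2)^{-1}$ factorizes into $\Phi(z)$ and a Brownian functional (Theorem 2.3). The same estimators achieve the corresponding bounds for every Hölder exponent $\beta\le1$. Thus ignorance of $\beta$, $L$ and the error density costs nothing, even inside the window. These are asymptotic results for each fixed error law. Fixed jumps and dependent errors are not treated.

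Several ingredients are borrowed.

- The pilot kernels and least favourable functions come from optimal recovery, as in Donoho (1994), Lepski and Tsybakov (2000) and, for a jump at a known point, Armstrong and Kolesár (2018).
- Scale-dependent critical values follow Dümbgen and Spokoiny (2001), and selection of the narrowest significant window follows Baranowski et al. (2019). For the power of Gaussian scans near their detection boundary, compare Sharpnack and Arias-Castro (2016).
- Efficiency through an estimated score goes back to Stone (1975), among others. Our fitting criterion is that of Cox (1985).
- The second stage uses one-sided weights that do not vanish at the origin, as in Loader (1996).

Section 2 contains the estimators and the main results, and Section 3 the pilot estimator. Rates, weak convergence and lower bounds are proved in Sections 4, 5 and 6.

## 2. Proposed estimators and main results

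Write $\ell=\log n$, $g_i=g(i/n)$ and $k=\lceil n\tau\rceil-1$, so that the jump affects the indices $i>k$. We make the following assumptions.

**(A1)** The errors are i.i.d. with an arbitrary distribution function $F$ that does not depend on $n$.

**(A2)** For fixed $\beta\in(0,1]$, $L>0$ and $\tau_0\in(0,\frac12)$, we have $|h(x)-h(y)|\le L|x-y|^\beta$ on $[0,1]$ and $\tau\in[\tau_0,1-\tau_0]$. Both $h$ and $\tau$ may depend on $n$.

**(A3)** $\Delta_n\to0$ and $\liminf|\Delta_n|(n/\ell)^{\beta/(2\beta+1)}>0$.

Let $\mathcal G_n$ be the class of functions $g$ with jump $\Delta_n$ that satisfy (A2).

For $B\ge1$, let $\Psi_B$ consist of the $C^2$ functions $\psi$ on $\mathbb R$ for which $\|\psi\|_\infty$, $\|\psi'\|_\infty$, $\|\psi''\|_\infty$, $\int|\psi'|$ and $\int|\psi''|$ are all at most $B$. With $\varepsilon\sim F$, put
$$J(\psi)=E\{2\psi'(\varepsilon)-\psi^2(\varepsilon)\},\qquad I(B)=\sup_{\Psi_B}J,\qquad I=\lim_{B\to\infty}I(B).$$
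Small multiples of $\arctan$ show that $I(1)>0$. Since $J$ is concave and $J(0)=0$, the ratio $I(B)/B$ is nonincreasing.

By Huber (1981, Theorem 4.2), the supremum of $(E\psi')^2/E\psi^2$ over compactly supported $C^1$ functions is finite exactly when $F$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$. It then equals this integral. Smoothing $\psi$ and maximizing $J(c\psi)$ over $c$ shows that $I$ is at least this supremum. In the finite case, integration by parts gives, with $\psi_0=-f'/f$,
$$J(\psi)=E\psi_0^2(\varepsilon)-E(\psi-\psi_0)^2(\varepsilon).\tag{2.1}$$
Hence $I\in(0,\infty]$ is the Fisher information for location. For the critical window and the lower bounds we also assume:

**(A4)** $I<\infty$ and $I-I(B)=o(1/\log B)$ as $B\to\infty$.

Logistic and Student errors, including Cauchy errors, satisfy (A4) because $\psi_0\in\Psi_B$ for some $B$. Normal and Laplace errors satisfy it by (2.1), after truncating or smoothing $\psi_0$.

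When $I<\infty$, define $\lambda=\{2\ell/(2\beta+1)\}^{1/2}$ and
$$d_n=(2L)^{\frac1{2\beta+1}}\Big\{\frac{4(\beta+1)\ell}{\beta^2nI}\Big\}^{\frac\beta{2\beta+1}},\qquad\theta_n=\frac{|\Delta_n|}{d_n},\qquad z_n=\Big(1+\frac1{2\beta}\Big)\lambda(\theta_n-1).$$

The estimators use only the following constants, defined for $1<m<n$:
$$\lambda_m=\sqrt{2\log(n/m)},\quad\beta_m=\frac{\log m}{\lambda_m^2},\quad c_m=\Big(1+\frac1{4\beta_m}\Big)\lambda_m+\ell^{-1/4},\quad B_m=1\vee\Big(\frac m{c_m^2}\Big)^{1/8}.$$

To *train on a block* of $m$ consecutive observations, choose $\hat\psi\in\Psi_{B_m}$ that maximizes the block average of $2\psi'(y_i)-\psi^2(y_i)$ to within $1/n$. Any measurable choice is allowed, for instance from a countable dense subset. Let $\hat A$ and $\hat V$ be the block averages of $\hat\psi'(y_i)$ and $\hat\psi^2(y_i)$, and set
$$\hat I=2\hat A-\hat V,\qquad\chi=\hat\psi/\hat A.$$
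If $\hat I\le0$, set both $\hat I$ and $\chi$ to zero.

The pilot estimator of Section 3 returns a position $\tilde t$ and a scale $\tilde m$. Let $M$ be the power of two in $[\tilde m,2\tilde m)$, and put
$$s=M\lfloor\tilde t/M\rfloor,\qquad a=\lceil M\ell^{-1/4}\rceil,\qquad\mathcal J=(s-2M,s+3M]\cap\mathbb Z.$$
Train on $(s-4M,s-3M]$ to obtain $\hat I$ and $\chi$. For $j\in\mathcal J$ define
$$T(j)=\frac1{2a}\sum_{r=1}^a\sum_{i=1}^r\{\chi(y_{j+i})-\chi(y_{j+1-i})\}.\tag{2.2}$$
Let $\hat k$ maximize $|T|$, and put $\hat\tau=\hat k/n$ and $\hat\Delta=4T(\hat k)/a$.

For $x>0$ we also define a Bayes-type estimator $\hat\tau_x=\hat k_x/n$, where $\hat k_x$ maximizes over $v\in\mathcal J$ the sum
$$\sum_{j\in\mathcal J:\ \hat I\hat\Delta^2|j-v|\le x}\exp\{\hat I|\hat\Delta||T(j)|\}.\tag{2.3}$$
Ties are broken to the left. If the pilot returns nothing, both estimators equal $1/2$.

For $I<\infty$, the deviation process is
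$$Z_n(t)=\hat I|\hat\Delta|\big\{|T(k+\lfloor t/(I\Delta_n^2)\rfloor)|-|T(k)|\big\},$$
set to zero where it is undefined. Finally, let
$$H_x(v)=\int_{v-x}^{v+x}e^{Z(t)}dt,\qquad p(x)=E\,\frac{\sup_vH_x(v)}{\int_{\mathbb R}e^{Z(t)}dt}.$$

**Theorem 2.1.** *Assume* (A1)–(A3).

(A) *If $I=\infty$, then $n\Delta_n^2(\hat\tau-\tau)\to0$ in probability.*

(B) *If $I<\infty$ and $\liminf\theta_n>1$, then for all $R,x>0$,*
$$Z_n\Rightarrow Z\ \text{ in }\mathscr D([-R,R]),\qquad\hat I\hat\Delta^2/(I\Delta_n^2)\xrightarrow{P}1,\tag{2.4}$$
$$nI\Delta_n^2(\hat\tau-\tau)\xrightarrow{\mathscr L}\xi,\qquad P(nI\Delta_n^2|\hat\tau_x-\tau|\le x)\to p(x).\tag{2.5}$$

In case (B), $n\hat I\hat\Delta^2(\hat\tau-\tau)$ is asymptotically pivotal and yields confidence intervals. The next result covers the critical window.

**Theorem 2.2.** *Assume* (A1)–(A4) *and $z_n\to z\in(-\infty,\infty]$. There are events $E_n$ with $P(E_n)\to\Phi(z)$ such that* (2.4) *and* (2.5) *hold conditionally on $E_n$.*

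**Theorem 2.3.** *Assume* (A1), (A3), (A4) *and $z_n\to z\in[-\infty,\infty]$. Let $\bar\tau$ range over all estimators, including those that use $\beta$, $L$, $\Delta_n$ and $F$.*

(A) *If $r_n\to0$ and $n\Delta_n^2r_n\to\infty$, then*
$$\sup_{\bar\tau}\inf_{g\in\mathcal G_n}P_g(|\bar\tau-\tau|\le r_n)\to\Phi(z),$$
*and $\hat\tau$ attains this limit.*

(B) *For every $x>0$,*
$$\sup_{\bar\tau}\inf_{g\in\mathcal G_n}P_g(nI\Delta_n^2|\bar\tau-\tau|\le x)\to\Phi(z)\,p(x),$$
*and $\hat\tau_x$ attains this limit.*

Under (A1), (A3) and (A4), a uniformly consistent estimator therefore exists if and only if $z_n\to\infty$. Whenever one exists, $\hat\tau$ obeys the full limit law. For finite $z$, along a sequence least favourable for $\hat\tau$ in (A), the limit law is defective. Mass $\Phi(z)$ is distributed as $\xi$, and the rest escapes to infinity.

## 3. A multiscale pilot estimator

A *scale* is an integer of the form $m=\lfloor e^{j/\ell}\rfloor$, $j\in\mathbb N$, lying in $[\ell^2,n^{3/4}]$. A *window* is a pair $(t,m)$, where $m$ is a scale and $t\in[10m,n-10m]$ is a multiple of $\lfloor m/\ell\rfloor$. For each window, train on $(t-2m,t-m]$ and form
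$$U(t,m)=\hat I^{1/2}\sum_{r=1}^mw_r\{\chi(y_{t+r})-\chi(y_{t+1-r})\}.$$
Here $w_r\ge0$ is proportional to $1-(r/m)^{\beta_m}$, with $2\sum w_r^2=1$. The window is *significant* if $|U(t,m)|>c_m$. The pilot $(\tilde t,\tilde m)$ is the leftmost significant window of smallest scale.

In $c_m$, the term $\lambda_m$ allows for the noise. The term $\lambda_m/(4\beta_m)$ allows for $h$ at the scale where a jump of size $d_n$ becomes visible. This allowance does not involve $L$, and that scale determines $\beta$ up to $O(\log\ell/\ell)$. These two facts make adaptation possible.

In Sections 3–5 we work under the hypotheses of Theorem 2.1 or Theorem 2.2, and put $z=\infty$ in the former case. By passing to subsequences and reflecting the data, we may assume that $\Delta=\Delta_n>0$ and that one of two cases holds. Write $I_m=I(B_m)$.

* **Case I:** $I=\infty$ or $\theta_n\to\infty$. Let $m_*$ be the smallest scale with $\Delta\sqrt{mI_m}\ge10c_m$.
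* **Case II:** $I<\infty$ and $\theta_n\to\theta\in[1,\infty)$. Let $m_*$ be the scale nearest to $\frac n2(d_n/2L)^{1/\beta}$.

Put $I_*=I_{m_*}$, $c_*=c_{m_*}$ and $\omega(m)=L(m/n)^\beta$. Constants $C$ do not depend on $n$, $h$, $\tau$ or the window.

**Theorem 3.1.** *There are $\delta>0$ and events $E_n$ with $P(E_n)\to\Phi(z)$ such that*
$$P\big(\delta m_*<\tilde m\le m_*,\ |\tilde t-k|<\tilde m\ \big|\ E_n\big)\to1.$$
*If $z=\infty$, $E_n$ is the whole sample space. For each fixed $R$ and large $n$, $E_n$ is independent of $\{\varepsilon_i:|i-k|\le R\Delta^{-2}\}$.*

The proof uses three lemmas. Note that $c_m$ decreases in $m$, while $B_m$ and $I_m$ are nondecreasing. On $[\ell^2,n^{3/4}]$ we have $\lambda_m^2\ge\ell/2$ and $\beta_m\le3/2$. On this range, $c_m$, $B_m$ and $I_m$ change by bounded factors when $m$ does.

**Lemma 3.1.** *For large $n$, $m_*$ exists and is $o(n^{3/4})$, and*
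$$\Delta\sqrt{m_*I_*}\asymp c_*,\qquad\omega(m_*)=O(\Delta),\qquad B_{m_*}\to\infty.$$
*In Case I, $\omega(m_*)=o(\Delta)$.*

**Proof.** Let $m_0=n(\ell/n)^{1/(2\beta+1)}$. By (A3), $\omega(m_0)=L\sqrt{\ell/m_0}=O(\Delta)$. Also $c_m\asymp\sqrt\ell$ for $m\asymp m_0$. In Case II we have $m_*\asymp m_0$ and $\Delta\asymp\sqrt{\ell/m_0}$, which gives the first two relations.

In Case I, $\Delta\sqrt{mI_m}/c_m\to\infty$ whenever $m\asymp m_0$. Hence $m_*=o(m_0)$ and $\omega(m_*)=o(\Delta)$. The same ratio tends to zero at the smallest scale, so minimality of $m_*$ gives the first relation.

If $B_{m_*}$ were bounded along a subsequence, $I_*$ would be bounded too. Then $m_*/c_*^2\asymp\Delta^{-2}\to\infty$, a contradiction. □

For $\ell^2\le m\le2m_*$, it follows that $B_m^2\le C\min\{(m/\ell)^{1/4},\Delta^{-1/2}\}$. Therefore
$$B_m^2\big(\sqrt{\ell/m}+\Delta\big)\le C\eta_m,\qquad\eta_m:=(\ell/m)^{1/4}+\Delta^{1/2},\tag{3.1}$$
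and $\eta_m\to0$ uniformly.

Call a block of length $m$ *regular* if the empirical distribution function $F_m$ of its errors satisfies $\|F_m-F\|_\infty\le\sqrt{2\ell/m}$. The inequality $P(\|F_m-F\|_\infty>y)\le2e^{-2my^2}$ (Massart, 1990) shows that all blocks are regular with probability tending to one.

**Lemma 3.2.** *Train on a regular block of length $m\in[\ell^2,2m_*]$. Let $v$ lie in the convex hull of the values $g_i$ over the block and the next $7m$ indices. Then, uniformly, with expectations over an independent $\varepsilon$,*
$$\hat I=I_m(1+O(\eta_m)),\qquad E\chi'(\varepsilon+v)=1+O(\eta_m),$$
$$I_mE\chi^2(\varepsilon+v)\le1+C\eta_m,\qquad\sqrt{I_m}\,\|\chi\|_\infty\le CB_m.$$
*If $I<\infty$ and $m\asymp m_*$, then also $\hat I\to I$ and $E\{\chi(\varepsilon+v)-\psi_0(\varepsilon)/I\}^2\to0$.*

**Proof.** The hull has length $O(\Delta)$. For $\psi\in\Psi_{B_m}$, the functions $\psi'$ and $\psi^2$ have Lipschitz constant and total variation at most $2B_m^2$. Replace $y_i$ by $\varepsilon_i+v$ and integrate by parts against $F_m-F$. By (3.1), the two block averages are within $C\eta_m$ of $E\psi'(\varepsilon+v)$ and $E\psi^2(\varepsilon+v)$.

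Since $\Psi_{B_m}$ is translation invariant, both $\hat I$ and $J(\hat\psi(\cdot+v))$ equal $I_m+O(\eta_m)$. The four displayed claims now follow from $I_m\ge I(1)>0$, $\hat A\ge\hat I/2$ and $\hat I\hat V\le\hat A^2$.

In the last case $I_m\to I$. By (2.1), $\hat\psi(\cdot+v)\to\psi_0$ in $L^2(F)$. Hence $\hat V\to I$ and $\hat A=(\hat I+\hat V)/2\to I$. □

For $0<u\le1$ and $0<\alpha\le3/2$, we have $\frac23(1-u)\le(1-u^\alpha)/\alpha\le\log(1/u)$. Consequently
$$\max_rw_r\le\frac{C\log m}{\sqrt m},\qquad\frac{m-1}{6\sqrt m}\le\sum_rw_r\le\sqrt m.\tag{3.2}$$
Define $G(t,m)=\sqrt{I_m}\sum_rw_r(g_{t+r}-g_{t+1-r})$. Separating the jump from $h$ gives
$$G(t,m)=\Delta\sqrt{I_m}\sum_{r>|t-k|}w_r+G_h,\qquad|G_h|\le\sqrt{I_m}\,\omega(2m)\sum_rw_r(r/m)^\beta.\tag{3.3}$$
For $m\le m_*$, Lemma 3.1 also gives
$$|G(t,m)|\le\sqrt{I_m}\sum_rw_r|g_{t+r}-g_{t+1-r}|\le C\sqrt{m/m_*}\;c_m.\tag{3.4}$$

**Lemma 3.3.** *Let $m\le m_*$. Given a regular training block, $U(t,m)$ has mean $G(t,m)+O(\eta_mc_m)$ and variance at most $1+C\eta_m$. With probability tending to one, all windows with $m\le m_*$ satisfy*
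$$|U(t,m)-G(t,m)|\le\lambda_m+\tfrac12\ell^{-1/4}+C\eta_mc_m.\tag{3.5}$$

**Proof.** The observations summed in $U$ are independent of its training block. By Lemma 3.2 and the mean value theorem, conditionally on that block,
$$E\chi(y_i)-E\chi(y_j)=(g_i-g_j)(1+O(\eta_m)).\tag{3.6}$$
Together with (3.4), this gives the mean. The variance bound follows from Lemma 3.2.

The centred summands are bounded by $b=CB_m\log m/\sqrt m$. Put $y=\lambda_m+\frac12\ell^{-1/4}$. Both $B_m$ and $\log m$ are $O((m/\ell)^{1/8})$, so $by\le C\eta_m$. By Bernstein's inequality, a deviation from the mean larger than $(1+C\eta_m)y$ has probability at most $2e^{-y^2/2}$.

There are at most $\ell^2$ scales and at most $2n\ell/m$ windows of scale $m$. The probabilities therefore sum to at most $4\ell^3\exp(-\ell^{1/4}/3)$, which tends to zero. □

**Proof of Theorem 3.1.** We work on the event (3.5), whose right side is at most $(6/7+o(1))c_m$. By (3.4), there is a fixed $\delta>0$ such that no window with $m\le\delta m_*$ is significant.

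Next let $\delta m_*<m\le m_*$ and $|t-k|\ge m$, so that $G=G_h$. In Case I, $G_h=o(c_m)$ by Lemma 3.1, and the window is not significant.

In Case II, write $\simeq$ for equality up to a factor $1+O(\log\ell/\ell)$. Since $\log m=2\beta\ell/(2\beta+1)+O(\log\ell)$, we have $\beta_m\simeq\beta$ and $\lambda_m\simeq\lambda$. Put
$$\kappa=\int_0^1(1-u^\beta)^2du=\frac{2\beta^2}{(\beta+1)(2\beta+1)}.$$
Approximating sums by integrals gives $\max w_r=O(m^{-1/2})$ and
$$\sum w_r\simeq\Big(1+\frac1{2\beta}\Big)\sqrt{\frac{m\kappa}2},\qquad\sum w_r\Big(\frac rm\Big)^\beta\simeq\frac1{2\beta}\sqrt{\frac{m\kappa}2}.$$
The definitions of $m_*$ and $d_n$ give $\omega(2m_*)\simeq d_n/2$ and $d_n\sqrt{Im_*\kappa/2}\simeq\lambda$. As $I_m\le I$, it follows for every $t$ that
$$|G_h|\le\frac\lambda{4\beta}+o(\ell^{-1/4})=\frac{\lambda_m}{4\beta_m}+o(\ell^{-1/4}).\tag{3.7}$$
Here $\eta_mc_m$ is bounded by a negative power of $n$. So (3.5) again shows that the window is not significant.

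It remains to find a significant window of scale $m_*$. Choose a window $(t_*,m_*)$ with $|t_*-k|\le m_*/\ell$, and write $U_*$ and $G_*$ for its values of $U$ and $G$.

In Case I, the weights with $r\le m_*/\ell$ sum to at most $\sqrt{m_*/\ell}$. By (3.2) and (3.3), $G_*\ge(10/6-o(1))c_*$. Lemma 3.3 and Chebyshev's inequality give $P(U_*>c_*)\to1$.

In Case II, those weights sum to $O(\sqrt{m_*}/\ell)$. From (3.3) and (3.7),
$$G_*-c_*\ge\Big(1+\frac1{2\beta}\Big)\lambda\big(\theta_n\sqrt{I_*/I}-1\big)-o(1).$$
The right side tends to infinity if $\theta>1$. Under (A4) it equals $z_n+o(1)$, because $\log B_{m_*}\asymp\ell$. Chebyshev's inequality thus settles the case $z=\infty$.

For finite $z$, define
$$\zeta_n=I^{-1/2}\sum_{r>m_*/\sqrt\ell}w_r\{\psi_0(\varepsilon_{t_*+r})-\psi_0(\varepsilon_{t_*+1-r})\},\qquad E_n=\{\zeta_n>-z\}.$$
The omitted terms have total variance $O(\ell^{-1/2})$. Hence $\zeta_n\to N(0,1)$ in law by Lindeberg's theorem, and Lemmas 3.2 and 3.3 give $U_*=G_*+\zeta_n+o_p(1)$. Thus $P(E_n)\to\Phi(z)$ and $P(U_*>c_*\mid E_n)\to1$. The independence claim holds because $\Delta^2m_*/\sqrt\ell\to\infty$. □

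## 4. Proofs: Consistency

Call $(M,s)$ a *candidate* if $M\ge\ell^2$ is a power of two in $(\delta m_*,2m_*)$ and $s$ is a multiple of $M$ with $s-M<k<s+2M$. The candidates are nonrandom and bounded in number. Given $E_n$, the pilot selects one of them with probability tending to one. Moreover, $P(E_n)$ is bounded away from zero. So any $o_p$ or $O_p$ bound proved for every candidate holds for the selected pair, conditionally on $E_n$.

Fix a candidate and condition on its training block, which we may assume regular. The observations in (2.2) are independent of this block, and $\mathcal J$ contains all indices within $M$ of $k$.

Put $N=1/(I\Delta^2)$ if $I<\infty$, and $N=1/(I_*\Delta^2)$ otherwise. Let $e_i=\chi(y_i)-E\chi(y_i)$. Lemmas 3.1 and 3.2 give
$$\operatorname{var}e_i\le CN\Delta^2,\qquad N/M\le C/\ell,\qquad a/N\to\infty.\tag{4.1}$$
Define $S(j)=\sum_{k<i\le j}e_i$ for $j\ge k$, and $S(j)=-\sum_{j<i\le k}e_i$ for $j<k$.

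**Lemma 4.1.** *Uniformly in $j\in\mathcal J$, with $u=|j-k|$,*
$$T(j)=\tfrac14a\Delta\{(1-u/a)_+^2+o_p(1)\},\tag{4.2}$$
$$T(j)-T(k)=-\frac{\Delta u}2\Big(1-\frac{u-1}{2a}+o_p(1)\Big)-S(j)\qquad(u\le a).\tag{4.3}$$

**Proof.** Write $\chi(y_i)=\Delta1_{\{i>k\}}+\nu_i+e_i$. The statistic $T$ is linear in these three parts, and
$$T(j)-T(j-1)=\frac1{2a}\sum_{r=1}^a\{\chi(y_{j+r})+\chi(y_{j-r})-2\chi(y_j)\}.\tag{4.4}$$
The step contributes $\frac\Delta{2a}\sum_{r=1}^a(r-u)_+$ to $T(j)$. This gives the leading terms.

By (3.6), $|\nu_i-\nu_j|\le\omega(2a)+C\eta_M\Delta=o(\Delta)$ for $|i-j|\le2a$. So $\nu$ contributes $o(a\Delta)$ to (2.2) and $o(\Delta)$ to (4.4).

Let $\Omega$ be the largest absolute sum of at most $a$ consecutive $e_i$ with indices in $(s-3M,s+4M]$. Apply Kolmogorov's inequality on $O(M/a)$ blocks of length at most $a$. For each $y>0$, (4.1) gives
$$P(\Omega>ya\Delta)\le\frac{CMN}{y^2a^2}\le\frac C{y^2\sqrt\ell}\to0.$$
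The noise contributes at most $\Omega$ in absolute value to (2.2), and $-e_j+O(\Omega/a)$ to (4.4). Summing (4.4) between $k$ and $j$ completes the proof. □

**Lemma 4.2.** *For fixed $R>0$, with probability at least $1-C/R-o(1)$,*
$$|T(j)|-|T(k)|\le-RN\Delta/8\quad\text{for all }j\in\mathcal J\text{ with }|j-k|\ge RN.$$

**Proof.** By (4.2), with probability tending to one, $T(j)>0$ for all $u\le a/2$, and $|T(j)|-|T(k)|\le-a\Delta/8$ for all $u>a/2$. Since $a/N\to\infty$, this settles the range $u>a/2$.

For $u\le a/2$, the deterministic part of (4.3) is at most $-3\Delta u/8$. By (4.1) and the Hájek–Rényi inequality,
$$P\Big(\max_{|j-k|\ge RN}\frac{|S(j)|}{|j-k|}>\frac\Delta8\Big)\le\frac CR.$$
The claim follows from (4.3). □

Lemma 4.2 and (4.2) imply
$$\hat k-k=O_p(N),\qquad\hat\Delta/\Delta\xrightarrow{P}1.\tag{4.5}$$

**Proof of Theorem 2.1(A).** Here $I_*\to\infty$ by Lemma 3.1, so $N=o(\Delta^{-2})$. Now use (4.5) and $|k-n\tau|\le1$. □

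## 5. Proofs: Weak convergence

We first record properties of the limiting Bayes estimator.

**Lemma 5.1.** *Almost surely, $H_x$ has a unique maximizer $\xi_x$. Its law has no atoms, and $P(|\xi_x|\le x)=p(x)$.*

**Proof.** The function $H_x$ is positive and continuous, and it vanishes at $\pm\infty$. Fix rationals $q<q'$ and put $\vartheta=W(q'+x)-W(q+x)$. Write
$$Z(t)-Z(q+x)=Y(t)+\vartheta\min\{1,(t-q-x)_+/(q'-q)\},$$
where the process $Y$ is independent of $\vartheta$. Given $Y$, the maximum of $e^{-Z(q+x)}H_x$ over $(-\infty,q]$ does not depend on $\vartheta$. Its maximum over $[q',\infty)$ is strictly increasing in $\vartheta$. The two maxima therefore differ almost surely, which proves uniqueness.

Let $\pi(t)=e^{Z(t)}/\int e^Z$. By the Cameron–Martin formula, under $e^{Z(t)}dP$ the process $Z(t+\cdot)-Z(t)$ has the original law of $Z$. Hence, for Borel sets $D$,
$$E[\pi(-t)1\{\xi_x\in D\}]=E[\pi(t)1\{\xi_x-t\in D\}].$$
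Integrating over $t$ gives $P(\xi_x\in D)=E\int_{\xi_x-D}\pi$. Take $D$ to be a single point, and then $D=[-x,x]$. □

**Proof of Theorems 2.1(B) and 2.2.** Lemma 3.2 and (4.5) give the second part of (2.4).

Define $S_0$ like $S$, with $\psi_0(\varepsilon_i)$ in place of $e_i$. For every candidate, Lemma 3.2 shows that $\operatorname{var}(Ie_i-\psi_0(\varepsilon_i))\to0$ uniformly. By Kolmogorov's inequality,
$$\max_{|j-k|\le RN+1}\Delta|IS(j)-S_0(j)|=o_p(1).$$
On this range $T$ is positive with probability tending to one. So (4.3) yields, uniformly on $[-R,R]$,
$$Z_n(t)=-|t|/2-\Delta S_0(k+\lfloor Nt\rfloor)+o_p(1).$$
The leading terms do not depend on the candidate, and they are independent of $E_n$ by Theorem 3.1. Since $NI\Delta^2=1$, Donsker's theorem proves (2.4) conditionally on $E_n$.

We now use the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2). It states that if processes converge weakly, uniformly on compact sets, to a continuous process with a unique maximizer, then any tight sequence of maximizers converges in law to that maximizer. Together with (4.5), it gives the first part of (2.5).

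For the second part, put $v=k+\lfloor Nt\rfloor$ in (2.3) and divide by $N\exp\{\hat I|\hat\Delta||T(k)|\}$. By (2.4), the resulting process converges weakly to $H_x(t)$, uniformly on compact sets. By Lemma 4.2, it is at most $3xe^{-R/9}$ for all $|t|\ge R+2x$, with probability at least $1-C/R-o(1)$. As $H_x(0)>0$, the sequence $(\hat k_x-k)/N$ is tight. It therefore converges in law to $\xi_x$, and Lemma 5.1 completes the proof. □

## 6. Proofs: Lower bounds

We need a likelihood expansion that remains valid when the total information grows logarithmically.

**Lemma 6.1.** *Assume* (A1) *and* (A4). *Let $(v_i)$ be a triangular array of constants with $\bar v=\max|v_i|\to0$ and $\rho^2=I\sum v_i^2=O(\log(1/\bar v))$. Then*
$$\max_j\Big|\sum_{i\le j}\Big\{\log\frac{f(\varepsilon_i+v_i)}{f(\varepsilon_i)}+v_i\psi_0(\varepsilon_i)+\frac{Iv_i^2}2\Big\}\Big|=o_p(1+\rho).$$

**Proof.** The function $\varphi=\sqrt f$ has weak derivative $\varphi'=-\psi_0\varphi/2$, with $\|\varphi'\|_2^2=I/4$. Put $D(t)=\|\varphi(\cdot+t)-\varphi\|_2^2$, an even function of $t$. For $t>0$ and $\psi\in\Psi_B$, the Cauchy–Schwarz inequality gives
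$$tE\psi'(\varepsilon)-Bt^2\le E\psi(\varepsilon+t)-E\psi(\varepsilon)\le2\sqrt{D(t)}\,\{E\psi^2(\varepsilon)+2B^2t\}^{1/2}.$$
By the arithmetic–geometric mean inequality, $4D(t)/t^2\ge I(B)-4B^2t$. Take $B=t^{-1/4}$ and apply (A4). Plancherel's theorem and the inequality $|e^{iu}-1-iu|^2\le C(u^2-|e^{iu}-1|^2)$ then give
$$\|\varphi(\cdot+t)-\varphi-t\varphi'\|_2^2\le C\{It^2/4-D(t)\}=o\big(t^2/\log(1/|t|)\big).\tag{6.1}$$

Let $X_i=\varphi(\varepsilon_i+v_i)/\varphi(\varepsilon_i)-1$, so that $EX_i=-D(v_i)/2$. By (6.1),
$$\sum E\{X_i+v_i\psi_0(\varepsilon_i)/2\}^2\to0,\qquad\sum|EX_i+Iv_i^2/8|\to0.$$
Kolmogorov's inequality gives, uniformly in $j$,
$$2\sum_{i\le j}X_i=-\sum_{i\le j}\{v_i\psi_0(\varepsilon_i)+Iv_i^2/4\}+o_p(1).$$

By (A4) and (2.1), there is $\psi\in\Psi_B$, with $B=\bar v^{-1/4}$, such that $E(\psi-\psi_0)^2=o(1/\log(1/\bar v))$. Then
$$\sum\{X_i+v_i\psi(\varepsilon_i)/2\}^2=o_p(1).\tag{6.2}$$
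Since $\bar vB^3\rho^2\to0$, it follows that $\sum|X_i|^3=o_p(1)$.

The variance of $\sum v_i^2\psi^2(\varepsilon_i)$ tends to zero, and $|E\psi^2-I|\sum v_i^2=o(\rho)$. Kolmogorov's inequality, (6.2) and the Cauchy–Schwarz inequality thus give, uniformly in $j$,
$$\sum_{i\le j}X_i^2=\frac I4\sum_{i\le j}v_i^2+o_p(1+\rho).$$
The expansion $2\log(1+X_i)=2X_i-X_i^2+O(|X_i|^3)$ completes the proof. □

**Proof of Theorem 2.3.** Theorem 2.2 applies to every sequence $g\in\mathcal G_n$. It shows that $\hat\tau$ and $\hat\tau_x$ achieve at least the stated limits; for $z=-\infty$ this is trivial. We must show that no estimator does better. Assume $\Delta>0$, and first let $z<\infty$, so that $\Delta\asymp d_n$.

*Step 1: a finite subfamily.* Put
$$b=\tfrac12(\Delta/2L)^{1/\beta},\qquad\Theta(y)=\tfrac14\Delta\operatorname{sign}(y)\min(|y|/b,1)^\beta.$$
The ramp $\Theta$ is Hölder continuous with exponent $\beta$ and constant $L$. For arguments of opposite sign this follows from concavity of $y^\beta$.

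Let $b'>2b$ be the smallest multiple of $1/n$ with $L(b'-2b)^\beta\ge2\Delta$, so that $b'\asymp b$. Choose design points $t_1,\dots,t_K$ in $[\tau_0+b',1-\tau_0-b']$ with spacing $2b'$ and $K\asymp1/b$. Define
$$h_0=\sum_{j=1}^K\{\Theta(\cdot-t_j)-\Theta(\cdot-t_j-b')\},\qquad h_j=h_0-2\Theta(\cdot-t_j)-\Delta/2.$$
On any interval shorter than $b'-2b$, the function $h_j$ is a constant plus a translate of $\pm\Theta$. Its range has length at most $3\Delta/2$. Hence $h_j$ satisfies the Hölder condition in (A2).

Fix $R>0$ and note that $N=1/(I\Delta^2)\asymp nb/\ell$. For integers $|u|\le RN$, let $P_{j,u}$ be the law of the data under
$$g_{j,u}=h_j+\Delta1_{[t_j+u/n,1]}\in\mathcal G_n.$$
Let $P_0$ be the law under the regression function $h_0$. Call $\{i:|i-nt_j|\le RN\}$ the $j$th *core*.

The difference $g_{j,u}-h_0$ is bounded by $\Delta$. At design points $y$ outside the core it equals
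$$\tfrac12\Delta\operatorname{sign}(y-t_j)\{1-(|y-t_j|/b)^\beta\}_+.$$
For these shifts outside the core, the quantity $\rho$ of Lemma 6.1 satisfies
$$\rho^2=\tfrac12nI\Delta^2b\kappa+O(1)=\lambda^2\theta_n^{2+1/\beta}+O(1).$$
Thus $\rho\asymp\lambda$ and $\rho-\lambda\to z$. Also $\log K=\lambda^2/2+O(\log\ell)$.

*Step 2: finding the correct site.* Let $\Lambda_{j,u}\in[0,\infty]$ be the ratio of the densities of $P_{j,u}$ and $P_0$. Factor it as $\Lambda_j^{\rm out}\Lambda_{j,u}^{\rm core}$. Under $P_{j,u}$, Lemma 6.1 and Lindeberg's theorem give, uniformly in $j$ and $u$,
$$\log\Lambda_{j,u}^{\rm core}=O_p(1),\qquad(\log\Lambda_j^{\rm out}-\rho^2/2)/\rho\xrightarrow{\mathscr L}N(0,1).$$
With $O_j=\{\Lambda_j^{\rm out}>K/\ell^2\}$, it follows that
$$P_{j,u}(O_j)\to\Phi(z),\qquad P_{j,u}(\{\Lambda_{j,u}>K/\ell\}\setminus O_j)\to0.\tag{6.3}$$

Take any estimator $\bar\tau$ and any $r_n\to0$, and let $A_{j,u}=\{|\bar\tau-t_j-u/n|\le r_n\}$. Fix $u$ and put $Y_j=\Lambda_{j,u}1\{\Lambda_{j,u}\le K/\ell\}$. Under $P_0$ the $Y_j$ are independent, with means at most $1$ and variances at most $K/\ell$. The indices $j$ for which $A_{j,u}$ occurs form a run of length at most $1+r_n/b'=o(K)$. By Doob's inequality,
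$$\begin{aligned}\frac1K\sum_jP_{j,u}(A_{j,u},\,\Lambda_{j,u}\le K/\ell)&=\frac1KE_0\sum_jY_j1_{A_{j,u}}\\&\le o(1)+\frac2KE_0\max_q\Big|\sum_{j\le q}(Y_j-E_0Y_j)\Big|\le o(1)+\frac4{\sqrt\ell}.\end{aligned}$$
Combining this with (6.3), we obtain, uniformly over estimators,
$$\inf_{g\in\mathcal G_n}P_g(|\bar\tau-\tau|\le r_n)\le\operatorname*{ave}_{j,u}P_{j,u}(A_{j,u}\cap O_j)+o(1).\tag{6.4}$$
The right side is at most $\Phi(z)+o(1)$. This proves (A), whose upper bound is trivial for $z=\infty$.

*Step 3: locating the jump within the core.* Take $r_n=xN/n$ and fix $j$. The observations outside the $j$th core determine $O_j$. They are independent of the core, and their law does not depend on $u$. Conditioning on them gives
$$\operatorname*{ave}_uP_{j,u}(A_{j,u}\cap O_j)\le P_{j,0}(O_j)\,p_{n,R},\tag{6.5}$$
where $p_{n,R}$ is the Bayes probability of success from the core, under the uniform prior on $u$. If $\mathcal L$ denotes the likelihood of the core, then
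$$p_{n,R}=\operatorname*{ave}_uE_{j,u}\frac{\sup_v\sum_{|u'-v|\le xN}\mathcal L(u')}{\sum_{u'}\mathcal L(u')},$$
with both sums restricted to $|u'|\le RN$.

Suppose $u/N\to y$, and put $D_y=[-R-y,R-y]$. Apply Lemma 6.1 with shifts $\pm\Delta$, and then Donsker's theorem. Under $P_{j,u}$, the process $\log\{\mathcal L(u+\lfloor Nt\rfloor)/\mathcal L(u)\}$ converges weakly to $Z(t)$. By bounded convergence,
$$p_{n,R}\to\frac1{2R}\int_{-R}^RE\,\frac{\sup_v\int_{[v-x,v+x]\cap D_y}e^Z}{\int_{D_y}e^Z}\,dy.$$
The integrand lies in $[0,1]$ and tends to $p(x)$ as $R-|y|\to\infty$. So the right side tends to $p(x)$ as $R\to\infty$. With (6.3)–(6.5), this proves (B) for $z<\infty$.

If $z=\infty$, take $h=0$ and a single core centred at $\lfloor n/2\rfloor$. This family lies in $\mathcal G_n$ for large $n$, because $N=o(n)$. The minimax probability is then at most $p_{n,R}$, and the same limit calculation gives the bound $p(x)$. □

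## References

Armstrong, T.B. and M. Kolesár (2018), Optimal inference in a class of regression models, *Econometrica* **86**, 655–683.

Baranowski, R., Y. Chen and P. Fryzlewicz (2019), Narrowest-over-threshold detection of multiple change points and change-point-like features, *J. Roy. Statist. Soc. Ser. B* **81**, 649–672.

Bhattacharya, P.K. and P.J. Brockwell (1976), The minimum of an additive process with applications to signal estimation and storage theory, *Z. Wahrsch. Verw. Geb.* **37**, 51–75.

Bibinger, M., M. Jirak and M. Vetter (2017), Nonparametric change-point analysis of volatility, *Ann. Statist.* **45**, 1542–1578.

Chen, L., W. Wang and W.B. Wu (2022), Inference of breakpoints in high-dimensional time series, *J. Amer. Statist. Assoc.* **117**, 1951–1963.

Cox, D.D. (1985), A penalty method for nonparametric estimation of the logarithmic derivative of a density function, *Ann. Inst. Statist. Math.* **37**, 271–288.

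Donoho, D.L. (1994), Statistical estimation and optimal recovery, *Ann. Statist.* **22**, 238–270.

Dümbgen, L. and V.G. Spokoiny (2001), Multiscale testing of qualitative hypotheses, *Ann. Statist.* **29**, 124–152.

Gijbels, I., P. Hall and A. Kneip (1999), On the estimation of jump points in smooth curves, *Ann. Inst. Statist. Math.* **51**, 231–251.

Huber, P.J. (1981), *Robust Statistics* (Wiley, New York).

Ibragimov, I.A. and R.Z. Has'minskii (1981), *Statistical Estimation: Asymptotic Theory* (Springer, New York).

Lepski, O.V. and A.B. Tsybakov (2000), Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point, *Probab. Theory Related Fields* **117**, 17–48.

Loader, C.R. (1996), Change point estimation using nonparametric regression, *Ann. Statist.* **24**, 1667–1678.

Massart, P. (1990), The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.* **18**, 1269–1283.

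Müller, H.G. (1992), Change-points in nonparametric regression analysis, *Ann. Statist.* **20**, 737–761.

Müller, H.G. and K.S. Song (1997), Two-stage change-point estimators in smooth regression models, *Statist. Probab. Lett.* **34**, 323–335.

Ritov, Y. (1990), Asymptotic efficient estimation of the change point with unknown distributions, *Ann. Statist.* **18**, 1829–1839.

Sharpnack, J. and E. Arias-Castro (2016), Exact asymptotics for the scan statistic and fast alternatives, *Electron. J. Statist.* **10**, 2641–2684.

Stone, C.J. (1975), Adaptive maximum likelihood estimators of a location parameter, *Ann. Statist.* **3**, 267–284.

van der Vaart, A.W. and J.A. Wellner (1996), *Weak Convergence and Empirical Processes* (Springer, New York).

Verzelen, N., M. Fromont, M. Lerasle and P. Reynaud-Bouret (2023), Optimal change-point detection and localization, *Ann. Statist.* **51**, 1586–1610.

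Wu, W. and Z. Zhou (2019), Multiscale jump testing and estimation under complex temporal dynamics, arXiv:1909.06307.
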